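\documentclass{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\tah}{th}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Repeated control of a wall in a nanowire]
{The optimal field amplitude for the repeated control of a wall
in a ferromagnetic nanowire}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the one dimensional Landau--Lifschitz equation for an infinite
nanowire, controlled by a uniform axial field. Carbou, Labb\'e and
Tr\'elat showed that a weak field moves a wall in a stable way, and the
stability threshold for constant fields is known to be $1$. We prove
that, for fields which keep the wall in a bounded part of the wire, the
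optimal amplitude is $4-2\sqrt2$ (in their normalization; every positive
damping is treated). Up to and including this amplitude, every such field
leaves the wall exponentially stable in $H^2$, modulo translations and
rotations. Under any larger bound, there are smooth periodic fields of
mean zero for which the wall is nonlinearly unstable. We also prove a
lower bound valid for all bounded controls: if the time average of the
field exists and has modulus in $(4-2\sqrt2,4+2\sqrt2)$, then some
compactly supported perturbation grows exponentially under the linearized
flow. For constant fields with modulus outside the closure of this
interval, the wall is nonlinearly stable under perturbations with
sufficient exponential decay.
\end{abstract}

\maketitle

\section{Introduction and main results}

In micromagnetism, the state of a ferromagnet is a unit vector field,
which precesses around an effective field and relaxes towards it. For an
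infinite thin wire lying along the first vector of the canonical basis
$(e_1,e_2,e_3)$, the state is a map $u(t,\cdot):\R\to S^2$, and the
Landau--Lifschitz equation is
\begin{equation}\label{LL}
u_t=-u\wedge h_\delta(u)-\alpha\,u\wedge(u\wedge h_\delta(u)),\qquad
h_\delta(u)=u_{xx}-u_2e_2-u_3e_3+\delta(t)e_1 .
\end{equation}
The control is the applied field $\delta\in L^\infty(\R_+,\R)$, and we
call $\|\delta\|_\infty$ its amplitude. The damping $\alpha>0$ is fixed.
The model of Carbou, Labb\'e and Tr\'elat \cite{CLT} is the case
$\alpha=1$.

We write $\ch$ and $\tah$ for the hyperbolic cosine and tangent,
$R_\theta$ for the rotation by $\theta$ about $e_1$, and $\|\cdot\|$ for
the norm of $L^2(\R)$. The \emph{walls} are the elements of
\[
\mathcal W=\{R_\theta M_0(\cdot-\sigma):\theta,\sigma\in\R\},\qquad
M_0(x)=(\tah x,\,0,\,1/\ch x).
\]
The energy of a state $u\in M_0+H^1$ can be written in Bogomolny's form
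\[
E(u)=\frac12\int_\R\big(|u_x|^2+u_2^2+u_3^2\big)dx
=2+\frac12\|B(u)\|^2,\qquad B(u)=u_x+u_1u-e_1 .
\]
The \emph{defect} $B(u)$ vanishes exactly when $u\in\mathcal W$, and
\begin{equation}\label{dist}
E(u)-2\le C\dist_{H^1}(u,\mathcal W)^2 .
\end{equation}
Any control transports the walls rigidly \cite{GRS}: equation \eqref{LL}
has the solutions
\[
u^{\delta,\theta,\sigma}(t,x)=R_{\Phi(t)+\theta}
M_0(x+\alpha\Phi(t)-\sigma),\qquad \Phi(t)=\int_0^t\delta(s)\,ds .
\]
What limits the control of the wall is therefore the stability of these
solutions.

Stability for $\delta=0$ was proved in \cite{CL}. In \cite{CLT} the wall
is steered to a prescribed position, in a way that is robust in $H^2$, by
a piecewise constant field whose amplitude is at most an unspecified
small number $\delta_0$. Smooth controls are considered in \cite{CLT2}.
For constant fields, Jizzini \cite{J} showed that stability holds when
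$|\delta|<1$ and fails when $|\delta|>1$, where one of the two domains
$\pm e_1$ is unstable; see also \cite{C}. For time dependent fields,
linear stability was obtained in \cite{GGRS} for amplitudes below $1/2$,
and the estimate behind this bound was improved in \cite{RS} to about
$0.72$. C\^ote and Ignat \cite{CI} proved nonlinear exponential stability
in $H^1$ for small amplitudes. We know of no nonlinear stability theorem
that reaches beyond amplitude $1$.

A constant field sends the wall to infinity. In a memory device, on the
other hand, transfers such as those of \cite{CLT} are repeated
indefinitely on a bounded track. Then $\Phi$ is bounded, and both domains
are linearly stable whatever the amplitude, since the linearization at
$\pm e_1$ is, in a complex coordinate,
$z_t=(\alpha-i)(z_{xx}-z\mp\delta z)$. Thus the known obstruction
disappears. We show that another one takes its place, and we locate it
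exactly. Set
\[
\mu=1+\frac1{\alpha^2},\qquad
\lambda(c)=\alpha\Big(c-1-\frac{c^2}{4\mu}\Big),\qquad
\delta_\pm=2\mu\pm2\sqrt{\mu^2-\mu}.
\]
The function $\lambda$ is positive exactly on $(\delta_-,\delta_+)$, and
$1<\delta_-<2<2\mu<\delta_+$. For $\alpha=1$ one has
$\delta_\pm=4\pm2\sqrt2$.

By a \emph{localized perturbation} we mean a family of initial states
$u_\eps(0,x)\in S^2$, smooth in $(\eps,x)$, which equals $M_0(x)$ when
$\eps=0$ and when $x$ is outside a fixed compact interval. It is
$O(\eps)$-close to $M_0$ in every weighted Sobolev norm. The corresponding
solutions of \eqref{LL} are denoted by $u_\eps$.

\begin{theorem}\label{T1}
\emph{(i)} Let $K\ge0$ and $0\le\nu<1$. There exist $\eps_0,C,\gamma>0$,
depending only on $\alpha,K,\nu$, with the following property. Assume that
\[
\|\delta\|_\infty\le\delta_-,\qquad
|\Phi(t)-\Phi(s)|\le K+\nu|t-s|\quad(s,t\ge0),
\]
and that $\eps=\|u(0)-M_0\|_{H^2}\le\eps_0$. Then the solution $u$ of
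\eqref{LL} is global, and there exist $\theta,\sigma\in\R$ such that
\begin{equation}\label{stab}
|\theta|+|\sigma|\le C\eps,\qquad
\|u(t)-u^{\delta,\theta,\sigma}(t)\|_{H^2}\le C\eps e^{-\gamma t}
\quad(t\ge0).
\end{equation}

\emph{(ii)} Let $\delta_0>\delta_-$. There is a smooth periodic control of
mean zero, with $\|\delta\|_\infty\le\delta_0$ and with
$\|\delta'\|_\infty$ as small as one wishes, for which the wall is
unstable in the following sense. There exist a localized perturbation and
$C>0$ such that, for every small $\eps>0$,
\begin{equation}\label{instab}
E(u_\eps(t_\eps))\ge2+1/C\quad\text{for some }t_\eps\le C|\ln\eps| .
\end{equation}
\end{theorem}

By \eqref{dist}, the solutions in (ii) leave a fixed neighborhood of the
whole family $\mathcal W$. Part (i) contains all fields of amplitude less
than $1$, and by \cite{J} it is false for $\nu>1$.

To compare with \cite{CLT}, take $\alpha=1$ and a bounded sequence of
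positions $\sigma_0=0,\sigma_1,\sigma_2,\dots$ Apply in succession the
control laws of that paper between walls at rest, that is, the field
$-(\sigma_{j+1}-\sigma_j)/T_j$ during a time $T_j$. If
\[
T_j\ge\frac{|\sigma_{j+1}-\sigma_j|}{4-2\sqrt2}\quad\text{for all }j,
\]
then every target is reached with an error $O(\eps)$, uniformly in $j$.
The next theorem shows that $4-2\sqrt2$ cannot be increased here, even
for a wall shuttling between two points.

The unstable controls are of the following form. Fix $\tau_0\ge0$ and a
measurable $\chi:[0,\tau_0]\to[-1,1]$. For $c>0$ and $D>1$, define
\begin{equation}\label{law}
\delta_{c,D}(t)=c\,w_D(\alpha ct),\qquad
w_D(\tau)=\begin{cases}
1&\text{if }0\le\tau<D,\\
\chi(\tau-D)&\text{if }D\le\tau<D+\tau_0,\\
-w_D(\tau-D-\tau_0)&\text{if }\tau\ge D+\tau_0 .
\end{cases}
\end{equation}
The wall covers the distance $D$ at speed $\alpha c$, turns around as
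prescribed by $\chi$, and comes back. The case $\tau_0=0$ is a square
wave.

We shall see that the linearized equation for the defect is
\begin{equation}\label{lin}
y_t=a(y_{xx}-y)-\alpha\delta(t)\,\ell y,\qquad
a=\alpha-i,\quad \ell=\partial_x+\tah x,
\end{equation}
with $y$ complex valued. If $\delta$ has period $T$, let $\mathcal M$ be
the operator $y(0)\mapsto y(T)$ on $L^2(\R)$. The Floquet exponent of
$\delta$ is $\Lambda(\delta)=T^{-1}\ln\rho(\mathcal M)$, where $\rho$
denotes the spectral radius.

\begin{theorem}\label{T2}
\emph{(i)} For every $\delta_0>0$, the supremum of $\Lambda(\delta)$ over
all periodic controls of mean zero and amplitude at most $\delta_0$ is
$\lambda(\min(\delta_0,2\mu))$.

\emph{(ii)} For every fixed $\tau_0$ and $\chi$, the function
$c\mapsto\Lambda(\delta_{c,D})$ converges to $\lambda$ in Lebesgue measure
on $(0,2\mu)$ as $D\to\infty$.

\emph{(iii)} Every periodic control of mean zero with $\Lambda(\delta)>0$
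makes the wall unstable in the sense of \eqref{instab}.
\end{theorem}

These results concern the worst control of a given amplitude. For
transport in one direction, one may ask instead what the best control can
do when the perturbations are localized. It turns out that there is a gap
in the admissible speeds, which no modulation of the field can fill.

\begin{theorem}\label{T3}
\emph{(i)} Let $|c|<\delta_-$ or $|c|>\delta_+$, let $\delta\equiv c$, and
set $\kappa=|c|/(2\mu)$. There exist $\eps_0,C,\gamma>0$ such that, if
$\eps=\|\ch(\kappa x)(u(0)-M_0)\|_{H^2}\le\eps_0$, then $u$ is global and
satisfies \eqref{stab} for some $\theta,\sigma$.

\emph{(ii)} Let $\delta$ be any bounded control such that
$\Phi(t)/t\to c$ as $t\to\infty$, with $\delta_-<|c|<\delta_+$. Then there
is a localized perturbation, supported in any prescribed open interval,
such that
\[
\limsup_{t\to\infty}\frac1{2t}\ln\Big(\lim_{\eps\to0}
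\frac{E(u_\eps(t))-2}{\eps^2}\Big)\ge\lambda(|c|)>0 .
\]
In particular
$\eps^{-1}\sup_t\dist_{H^1}(u_\eps(t),\mathcal W)\to\infty$ as
$\eps\to0^+$.
\end{theorem}

The number $\delta_-$ has appeared before for constant fields. The
equation $\lambda(c)=0$ says that the wall moves at the linear spreading
speed of the unstable domain, and the resulting transition from pushed to
pulled fronts was studied in \cite{GRSV,RS} by linear analysis and
simulations. For large fields, \cite{RS} reports numerical evidence of
unstable point spectrum in connection with front selection.
Theorem~\ref{T3}(i) excludes instability in that range for sphere-valued
perturbations with the stated decay, which is faster than that of the
tail of the wall; it says nothing about selection.

The proofs of stability use exponential weights, in the tradition of
\cite{S,D}. To prove Theorem~\ref{T2}, we let the diffusion coefficient
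in \eqref{lin} vary in the complex plane. When it is real, the maximum
principle shows that the weighted estimate is asymptotically sharp, and
subharmonicity carries this information to the physical coefficient.
Bounding exponents from below by subharmonicity is an idea of Herman
\cite{He}. The outcome is analogous to the role of the absolute spectrum
on large bounded domains \cite{SS}.

Some questions remain open. Theorem~\ref{T2}(ii) covers most amplitudes
on a long track, but not a prescribed one. Theorem~\ref{T3}(ii) rules out
any error estimate linear in $\eps$, as in \cite{CLT}, but we do not prove
\eqref{instab} in that generality. The cases $|c|=\delta_\pm$ are not
covered by Theorem~\ref{T3}.

\section{Proof of Theorems \ref{T1}, \ref{T2} and \ref{T3}}

We first show that the defect of a solution satisfies a small linear
perturbation of \eqref{lin}, and that it controls the solution. We then
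prove the stability statements, and finally the lower bounds.

\subsection{An equation for the defect}

In this subsection the constants depend only on $\alpha$ and on a bound
for $\|\delta\|_\infty$. Set $m(t,x)=R_{-\Phi(t)}u(t,x-\alpha\Phi(t))$ and
$B=B(m)$, and let $P_m$ be the orthogonal projection onto $m^\perp$. The
vector $B$ is orthogonal to $m$, and $P_mh_0(m)=P_mB_x-m_1B$. Hence
\eqref{LL} becomes
\begin{equation}\label{m}
m_t=(\alpha-m\wedge)(P_mB_x-m_1B)-\alpha\delta B .
\end{equation}
As in \cite{CL,CLT}, complete $M_0$ to a direct orthonormal frame by
$M_1=(1/\ch x,0,-\tah x)$ and $M_2=e_2$. Then
$M_j'=M_2\wedge M_j/\ch x$ and $e_1=\tah x\,M_0+M_1/\ch x$. In this frame
we use the stereographic coordinate $r\in\mathbb C$:
\[
m=\mathcal S(r)=\frac{(1-|r|^2)M_0+2\re r\,M_1+2\im r\,M_2}{1+|r|^2}.
\]
Near $0$, the map $\mathcal S$ is bi-Lipschitz for the $H^2$ norms.

At fixed $x$, the differential of $\mathcal S$ identifies $\mathbb C$
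with $m^\perp$. It multiplies lengths by $2/(1+|r|^2)$, and turns
multiplication by $i$ into $m\wedge$. The vectors $P_mM_0$, $P_mM_1$ and
$M_2\wedge m$ correspond to $-r$, $(1-r^2)/2$ and $(1+r^2)/2$. Therefore
$m_x$ corresponds to $r_x+(1+r^2)/(2\ch x)$, and $B=m_x-P_me_1$
corresponds to
\begin{equation}\label{b}
b=\ell r+\frac{r^2}{\ch x}.
\end{equation}
In particular,
\begin{equation}\label{Eb}
E(u)-2=2\int_\R\frac{|b|^2}{(1+|r|^2)^2}\,dx .
\end{equation}
The vector $P_mB_x$ corresponds to
\[
b_x-\frac{2\bar rr_x}{1+|r|^2}\,b+\frac{r-\bar r}{(1+|r|^2)\ch x}\,b ,
\]
where the second term is the Christoffel term of the sphere and the third
comes from the rotation of the frame. Since
$(1+|r|^2)m_1=(1-|r|^2)\tah x+(r+\bar r)/\ch x$, equation \eqref{m} is
equivalent to
\begin{equation}\label{r}
r_t=a(b_x-b\tah x-gb)-\alpha\delta b,\qquad
g=\frac{2\bar r}{1+|r|^2}\Big(r_x-r\tah x+\frac1{\ch x}\Big).
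\end{equation}

This has the form $r_t=ar_{xx}+\mathcal N(t,r)$, where $\mathcal N(t,0)=0$
and $\mathcal N(t,\cdot):H^2\to H^1$ is Lipschitz on bounded sets,
uniformly in $t$. Since $\re a>0$, the usual fixed point argument gives a
unique maximal solution in $C_tH^2\cap L^2_{t,\rm loc}H^3$, which
continues as long as it is bounded in $H^2$.

Now $b_t=(\ell+2r/\ch x)r_t$ and $\ell(b_x-b\tah x)=b_{xx}-b$. Thus
\begin{equation}\label{beq}
b_t=a(b_{xx}-b)-\alpha\delta\,\ell b+F_1b_x+F_0b,
\end{equation}
where
\[
F_1=a\Big(\frac{2r}{\ch x}-g\Big),\qquad
F_0=-a\,\ell g-\frac{2r}{\ch x}(a\tah x+ag+\alpha\delta).
\]
If $\|r\|_{H^2}\le1$, then $\|g\|_{H^1}\le C\|r\|_{H^2}$, and so
\begin{equation}\label{F}
\|F_1\|_\infty+\|F_0\|\le C\|r\|_{H^2}.
\end{equation}

\begin{lemma}\label{L1}
Let $r,\tilde r$ be solutions of \eqref{r}, with defects $b,\tilde b$,
whose $H^2$ norms are at most $1$ on $[0,t]$. Set $z=r-\tilde r$. Then, for
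$0\le s<t\le s+1$,
\begin{gather}
\|z(t)\|_{H^2}\le C\min\big\{\|z(s)\|_{H^2},\,
(t-s)^{-1/2}\|z(s)\|_{H^1}\big\}.\label{smooth}
\end{gather}
Moreover,
\begin{gather}
\|r_t\|_{H^{-1}}\le C\|b\|,\qquad
\|z\|_{H^1}\le C\big(\|b-\tilde b\|+\|z\|_{H^{-1}}\big),\label{ell}\\
\|r(t)\|_{H^2}\le C\Big(\|r(0)\|_{H^2}+\sup_{[0,t]}\|b\|
+\int_0^t\|b(s)\|\,ds\Big).\label{rb}
\end{gather}
Finally, suppose that $\|r\|_{H^2}\le\eta\le1$ on $[s,t]$, with
$t-s\le T$, and let $y$ solve \eqref{lin} with $y(s)=b(s)$. Then
\begin{equation}\label{pert}
\|b(t)\|\le C_T\|b(s)\|,\qquad \|b(t)-y(t)\|\le C_T\,\eta\,\|b(s)\| .
\end{equation}
\end{lemma}

\begin{proof}
For $0<t\le1$, the operator $e^{at\partial_x^2}$ maps $H^1$ to $H^2$ with
norm $O(t^{-1/2})$. Duhamel's formula and the singular Gronwall lemma
\cite[Lemma 7.1.1]{H} give \eqref{smooth}.

The first inequality in \eqref{ell} is read from \eqref{r}. By \eqref{b},
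$\|z_x\|\le\|b-\tilde b\|+C\|z\|$, and the second follows from
$\|z\|^2\le\|z\|_{H^1}\|z\|_{H^{-1}}$. Taking $\tilde r=0$, we obtain
\eqref{rb} with the $H^1$ norm on the left, and \eqref{smooth} upgrades it
to $H^2$.

Lastly, $\|F_1b_x+F_0b\|\le C\eta\|b\|_{H^1}$ by \eqref{F}. The $L^2$
energy estimate for \eqref{beq} gives
$\sup_{[s,t]}\|b\|^2+\int_s^t\|b\|_{H^1}^2\le C_T\|b(s)\|^2$. Duhamel's
formula for \eqref{lin} then yields \eqref{pert}.
\end{proof}

\subsection{Weighted estimates, and proof of the stability statements}

We shall need a general diffusion coefficient. Let $A\in\mathbb C$ satisfy
$\beta:=\re(1/A)>0$, let $d\in L^\infty(\R_+,\R)$, and consider solutions
$y\in C_tL^2\cap L^2_{t,\rm loc}H^1$ of
\begin{equation}\label{gen}
y_t=Ay_{xx}-d(t)\,\ell y+F_1y_x+F_0y,\qquad
\|F_1(t)\|_\infty+\|F_0(t)\|\le\eta\le\tfrac12 .
\end{equation}
For a real Lipschitz function $\psi(t,x)$, set
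\[
Q[\psi]=\psi_t+\beta^{-1}\psi_x^2+d(t)(\psi_x-\tah x).
\]

\begin{lemma}\label{L2}
If $Q[\psi]\le q(t)$ almost everywhere, with $q$ bounded, then
\[
\|e^{\psi(t)}y(t)\|\le\exp\Big(\int_0^tq(s)\,ds+C\eta t\Big)
\|e^{\psi(0)}y(0)\|,
\]
where $C$ depends only on $A$ and on a bound for $|\psi_x|$.
\end{lemma}

\begin{proof}
Suppose first that $\psi$ is bounded. Integration by parts gives
\begin{multline*}
\frac12\frac{d}{dt}\|e^\psi y\|^2=\int_\R e^{2\psi}\Big[
\big(\psi_t+d(\psi_x-\tah x)\big)|y|^2-\re A\,|y_x|^2\\
-2\psi_x\re(Ay_x\bar y)+\re\big((F_1y_x+F_0y)\bar y\big)\Big]dx .
\end{multline*}
Since $|A|^2/\re A=\beta^{-1}$,
\[
2|\psi_xAy_x\bar y|\le(1-\eta)\re A\,|y_x|^2
+\frac{\psi_x^2|y|^2}{(1-\eta)\beta}.
\]
By the Sobolev inequality for $e^\psi y$, the terms containing $F_0$ and
$F_1$ contribute at most
$C\eta(\|e^\psi y_x\|+\|e^\psi y\|)\|e^\psi y\|$, hence at most
$\eta\re A\,\|e^\psi y_x\|^2+C\eta\|e^\psi y\|^2$. Therefore
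\begin{equation}\label{en}
\frac12\frac{d}{dt}\|e^\psi y\|^2\le
\int_\R(Q[\psi]+C\eta)e^{2\psi}|y|^2dx .
\end{equation}

For general $\psi$ with $e^{\psi(0)}y(0)\in L^2$, apply \eqref{en} to
$\psi_n=\max(-n,\min(\psi,n))$. The functions $Q[\psi_n]$ are uniformly
bounded, so $e^\psi y\in L^\infty_{t,\rm loc}L^2$ by Gronwall's and
Fatou's lemmas. The integrated form of \eqref{en} then passes to the limit
by dominated convergence. Applying it to $\psi-\int_0^t(q+C\eta)$ proves
the lemma.
\end{proof}

The weight $\kappa\ln\ch x$ is adapted to both signs of the field, but is
unbounded. When the drift of the wall is limited, it can be truncated at a
level that follows the motion.

\begin{lemma}\label{L3}
Let $V>0$, $\kappa=\min(1,\beta V/2)$ and $G=\kappa^2/\beta+V(1-\kappa)$.
Assume that $|d|\le V$ and that $|\int_s^td|\le K+W|t-s|$ for all
$s,t\ge0$, where $0\le W<G$. Then there is a Lipschitz function $\psi$ with
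\[
0\le\psi\le C,\qquad|\psi_x|\le1,\qquad Q[\psi]\le G-2\gamma\quad
\text{a.e.},
\]
where $C,\gamma>0$ depend only on $\beta,V,K,W$.
\end{lemma}

\begin{proof}
Let $X(t)=\int_0^td$ and $Y(t)=\inf_{s\ge0}(X(s)+W|t-s|)$. Then $Y$ is
$W$-Lipschitz and $0\le X-Y\le K$. Choose $R>0$ with $W+V(1-\tah R)<G$,
and set
\[
\psi(t,x)=\min\big\{\kappa\ln\ch x,\
\kappa\ln\ch R+K+(X(t)-Y(t))\sgn x\big\}.
\]
Define $R'\ge R$ by $\kappa\ln\ch R'=\kappa\ln\ch R+2K$. The minimum is
attained only by the first term when $|x|<R$, and only by the second when
$|x|>R'$. In particular $\psi$ is Lipschitz and bounded. Almost everywhere
on the set where it equals the first term,
\[
Q[\psi]=\beta^{-1}\kappa^2\tah^2x-d(1-\kappa)\tah x
\le G|\tah x|\le G\tah R'.
\]
Almost everywhere on the set where it equals the second,
\[
Q[\psi]=(d-Y')\sgn x-d\tah x\le W+V(1-\tah R).
\]
Both bounds are strictly less than $G$.
\end{proof}

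For $A=a$ we have $\beta=1/(\alpha\mu)$, and the constant of
Lemma~\ref{L3} is
\begin{equation}\label{G}
G=\alpha+\lambda(\min(\delta_0,2\mu))\qquad\text{when }V=\alpha\delta_0 .
\end{equation}

\begin{proof}[Proof of Theorems \ref{T1}(i) and \ref{T3}(i)]
Take $A=a$ and $d=\alpha\delta$. In both cases there are $\gamma>0$ and a
Lipschitz weight $\psi\ge0$ such that
\[
Q[\psi]\le\alpha-2\gamma,\qquad
\|r(0)\|_{H^2}+\|e^{\psi(0)}b(0)\|\le C\eps .
\]
For Theorem~\ref{T1}(i), use Lemma~\ref{L3} with $V=\alpha\delta_-$,
$W=\alpha\nu$, and $\alpha K$ in place of $K$; here $G=\alpha>W$ by
\eqref{G}. For Theorem~\ref{T3}(i), take $\psi=\kappa\max(0,-x\sgn c)$.
Then $Q[\psi]\le0$ where $cx\ge0$, while
$Q[\psi]\le\alpha(\mu\kappa^2+|c|(1-\kappa))=\alpha+\lambda(|c|)<\alpha$
where $cx<0$.

Let $\eta>0$ be small. As long as $\|r\|_{H^2}\le\eta$, the function
$e^{at}b$ solves \eqref{gen} with $C\eta$ in place of $\eta$, by
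\eqref{beq} and \eqref{F}. By Lemma~\ref{L2} we can fix $\eta$ so that
\[
\|b(t)\|\le C\eps e^{-\gamma t}
\]
during that time. Then \eqref{rb} gives
$\|r(t)\|_{H^2}\le C\eps\le\eta/2$ if $\eps_0$ is small. Hence the solution
is global and these bounds hold for all $t\ge0$.

By \eqref{ell}, $r(t)$ has a limit $r_\infty$ in $H^{-1}$, with
$\|r(t)-r_\infty\|_{H^{-1}}\le C\eps e^{-\gamma t}$ and
$\|r_\infty\|_{H^2}\le C\eps$. The convergence holds in $H^1$ by
interpolation, so the defect of $r_\infty$ vanishes. Thus $r_\infty$ is a
stationary solution of \eqref{r}, and
$\mathcal S(r_\infty)=R_\theta M_0(\cdot-\sigma)$. Evaluating at $x=0$
shows that one can take $|\theta|+|\sigma|\le C\eps$. Finally, \eqref{ell}
and \eqref{smooth} with $\tilde r=r_\infty$ give
$\|r(t)-r_\infty\|_{H^2}\le C\eps e^{-\gamma t}$, which proves
\eqref{stab}.
\end{proof}

\subsection{Floquet exponents, and proof of Theorem \ref{T2}(i) and (ii)}

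Let $\delta$ be periodic of mean zero, with
$\|\delta\|_\infty\le\delta_0$, and let $y$ solve \eqref{lin}. Apply
Lemmas~\ref{L2} and \ref{L3} to $e^{at}y$, with $\eta=0$ and $W=0$. By
\eqref{G},
\[
\Lambda(\delta)\le\lambda(\min(\delta_0,2\mu)).
\]
Since $\lambda$ is continuous, (i) will follow from (ii).

Set $L=D+\tau_0$. For $\zeta$ in the strip $\Sigma=\{0<\re\zeta<2\}$, let
$Z_\zeta(\tau,\tau')$ be the propagator on $L^2(\R)$ of
\begin{equation}\label{z}
z_\tau=\zeta^{-1}z_{xx}-w_D(\tau)\,\ell z,
\end{equation}
and define
\[
f_D(\zeta)=1-\frac{\re\zeta}4-\frac1{2L}\ln\rho\big(Z_\zeta(2L,0)\big).
\]
For $\delta=\delta_{c,D}$, the substitution $y(t)=e^{-at}z(\alpha ct)$
turns \eqref{lin} into \eqref{z} with $\zeta=\alpha c/a$. As
$\re(\alpha c/a)=c/\mu$, we obtain
\begin{equation}\label{link}
\lambda(c)-\Lambda(\delta_{c,D})=\alpha c\,f_D(\alpha c/a)\qquad
(0<c<2\mu).
\end{equation}

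\emph{Step 1: $f_D$ is nonnegative and superharmonic on $\Sigma$.}
Apply Lemmas~\ref{L2} and \ref{L3} to \eqref{z}, with $\beta=\re\zeta$,
$V=1$ and $W=0$. Then $G=1-\re\zeta/4$, so $f_D\ge0$.

Next, the operator $\ell e^{\tau\zeta^{-1}\partial_x^2}$ has norm at most
$C(1+\tau^{-1/2})$ on $L^2$, locally uniformly in $\zeta$. The series
obtained by iterating Duhamel's formula therefore converges locally
uniformly, and $\zeta\mapsto Z_\zeta(2L,0)$ is holomorphic. Vesentini's
theorem \cite{V}, \cite[Theorem 6.4.2]{R} states that the logarithm of the
spectral radius of a holomorphic family of bounded operators is
subharmonic, or identically $-\infty$. The latter case is excluded by the
next step.

\emph{Step 2: $f_D(1)$ is finite and tends to $0$ as $D\to\infty$.}
For $\zeta=1$, equation \eqref{z} is real and obeys the comparison
principle. Write $Z=Z_1$ and $Jz(x)=z(-x)$. Since $J\ell J=-\ell$ and
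$w_D(\tau+L)=-w_D(\tau)$,
\[
Z(2L,0)=(JZ(L,0))^2 .
\]
Fix $n\ge1$. Let $\varphi(x)=e^{x/2}\sin(\pi x/n)\ge0$ on $I=[-2n,-n]$,
and $\varphi=0$ elsewhere. In the interior of $I$,
\[
\varphi''-\ell\varphi\ge g_n\varphi,\qquad
g_n=\tah n-\frac14-\frac{\pi^2}{n^2}.
\]
As $w_D=1$ on $[0,D)$, comparison on $I$ gives
$Z(D-1,0)\varphi\ge e^{g_n(D-1)}\varphi$.

The operator $Z(L,D-1)$ does not depend on $D$. Since $|w_D\tah x|\le1$,
the function $Z(L,D-1)\varphi$ is bounded below by a translate of
$e^{-(1+\tau_0)}e^{(1+\tau_0)\partial_x^2}\varphi$, which is continuous and
everywhere positive. Hence $JZ(L,D-1)\varphi\ge c_n\varphi$ for some
$c_n>0$ independent of $D$, and
\[
JZ(L,0)\varphi\ge c_ne^{g_n(D-1)}\varphi .
\]
The operator $JZ(L,0)$ preserves order. Iterating the last inequality
shows that its spectral radius is at least $c_ne^{g_n(D-1)}$. Thus
$f_D(1)<\infty$ and $\limsup_{D\to\infty}f_D(1)\le3/4-g_n$. It remains to
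let $n\to\infty$.

\emph{Step 3: conclusion.}
Let $0<c'<c''<2\mu$ and $\Gamma=\{\alpha c/a:c'\le c\le c''\}$. The point
$1$ is not on the line containing $\Gamma$. Hence there is a closed
triangle $\Delta\subset\Sigma$ which has $\Gamma$ as a side and $1$ as an
interior point: place the third vertex slightly beyond $1$, on the ray
from the midpoint of $\Gamma$ through $1$. Let $\varpi$ be the harmonic
measure of $\Delta$ seen from $1$. By Steps 1 and 2,
\[
0\le\int_\Gamma f_D\,d\varpi\le\int_{\partial\Delta}f_D\,d\varpi
\le f_D(1)\longrightarrow0 .
\]
On the sides of a triangle, harmonic measure and arc length are mutually
absolutely continuous. So $f_D\to0$ in measure on $\Gamma$, and (ii)
follows from \eqref{link}. \qed

\subsection{Nonlinear instability, and end of the proof of Theorems
\ref{T1} and \ref{T2}}

Let $\delta$ have period $T$ and mean zero, and assume that
$\rho=\rho(\mathcal M)>1$.

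We first show that the unstable spectrum is discrete. If $y$ solves
\eqref{lin}, then $z=e^{\alpha\Phi(t)\tah x}y$ solves
\[
z_t=a(z_{xx}-z)-\alpha\delta z_x+q_1z_x+q_0z,\qquad
|q_0|+|q_1|\le C/\ch^2x,
\]
and $z=y$ at $t=0$ and $t=T$. Without the last two terms, the propagator
from $t$ to $T$ is a Fourier multiplier of modulus
$e^{-\alpha(T-t)(1+\xi^2)}$. Its composition with multiplication by
$q_j(t)$ has Hilbert--Schmidt norm $O((T-t)^{-1/4})$. Moreover
$\|z(t)\|_{H^1}\le Ct^{-1/2}\|z(0)\|$ on $(0,T]$. By Duhamel's formula,
$\mathcal M-e^{aT(\partial_x^2-1)}$ is Hilbert--Schmidt. Outside the
closed disc of radius $e^{-\alpha T}$, the spectrum of $\mathcal M$ thus
consists of isolated eigenvalues of finite multiplicity.

Let $\Pi$ be the spectral projection associated with the eigenvalues of
modulus $\rho$. There are numbers $1<\rho_0<\rho_1<\rho_2<\rho$ and an
equivalent norm $|\cdot|_*$ on $L^2$ such that
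\[
|\mathcal M\Pi y|_*\ge\rho_2|\Pi y|_*,\qquad
|\mathcal M(1-\Pi)y|_*\le\rho_0|(1-\Pi)y|_* .
\]
Consider the nonempty open cone
$\mathcal C=\{y:|(1-\Pi)y|_*<|\Pi y|_*\}$. For a solution of \eqref{r},
write $b_n=b(nT)$. If $\|r\|_{H^2}\le\eta$ on $[nT,(n+1)T]$, then
$\|b_{n+1}-\mathcal Mb_n\|\le C\eta\|b_n\|$ by \eqref{pert}. We can
therefore fix $\eta\in(0,1)$ so small that, under this condition,
\begin{equation}\label{cone}
b_n\in\mathcal C\quad\Longrightarrow\quad b_{n+1}\in\mathcal C
\ \text{ and }\ |\Pi b_{n+1}|_*\ge\rho_1|\Pi b_n|_* .
\end{equation}

The space $\ell\,C_c^\infty(\R)$ is dense in $L^2$, because a function
orthogonal to it solves $y'=y\tah x$ and is a multiple of $\ch x$. Choose
$r_*\in C_c^\infty$ with $\ell r_*\in\mathcal C$, and take the localized
perturbation $u_\eps(0)=\mathcal S(\eps r_*)$. For small $\eps>0$,
\[
b_0=\eps\,\ell r_*+\eps^2r_*^2/\ch x\in\mathcal C,\qquad
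\|b_0\|\ge\eps/C .
\]
Let $t^*\in(0,\infty]$ be the first time at which $\|r\|_{H^2}=\eta$. By
\eqref{cone},
\begin{equation}\label{geom}
\|b_j\|\le C\rho_1^{\,j-n}\|b_n\|\qquad(0\le j\le n,\ nT\le t^*).
\end{equation}
Taking $j=0$ and using $\|b_n\|\le C\eta$, we get $t^*\le C|\ln\eps|$.

Now let $n=\lfloor t^*/T\rfloor$. By \eqref{geom} and \eqref{pert}, both
the supremum and the integral of $\|b\|$ over $[0,t^*]$ are at most
$C\|b_n\|$. Hence \eqref{rb} gives $\eta\le C(\eps+\|b_n\|)$. For small
$\eps$ this bounds $\|b_n\|$ from below, and \eqref{Eb} gives
\eqref{instab} with $t_\eps=nT$. This proves Theorem~\ref{T2}(iii).

To obtain Theorem~\ref{T1}(ii), take $\tau_0$ large and $\chi$ smooth,
equal to $1$ near $0$ and to $-1$ near $\tau_0$, with $\|\chi'\|_\infty$
small. For $c<2\mu$, the control \eqref{law} is smooth and periodic, has
mean zero, and satisfies
$\|\delta_{c,D}'\|_\infty\le4\alpha\mu^2\|\chi'\|_\infty$. By
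Theorem~\ref{T2}(ii), for large $D$ there is
$c\in(\delta_-,\min(\delta_0,2\mu))$ with $\Lambda(\delta_{c,D})>0$. Then
Theorem~\ref{T2}(iii) applies. \qed

\subsection{A lower bound for arbitrary controls, and end of the proof of
Theorem \ref{T3}}

Let $r_*\in C_c^\infty$ and $u_\eps(0)=\mathcal S(\eps r_*)$, and let $y$
solve \eqref{lin} with $y(0)=\ell r_*$. On any fixed time interval,
$\|r\|_{H^2}=O(\eps)$ by \eqref{smooth}, and $\|b-\eps y\|=O(\eps^2)$ by
\eqref{pert}. By \eqref{Eb},
$(E(u_\eps(t))-2)/\eps^2\to2\|y(t)\|^2$. In view of \eqref{dist}, it
suffices to find $r_*$, supported in the prescribed interval, such that
\begin{equation}\label{goal}
\limsup_{t\to\infty}t^{-1}\ln\|y(t)\|\ge\lambda(|c|).
\end{equation}
The reflection $x\mapsto-x$ changes $\delta$ into $-\delta$ in
\eqref{lin}, so we assume $c>0$.

Set $H=\|\delta\|_\infty$ and $\|y\|_\kappa=\|e^{-\kappa x}y\|$ for
$\kappa\ge0$. Lemma~\ref{L2}, applied to $e^{at}y$ with
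$\psi=-\kappa x$, gives
\begin{equation}\label{apriori}
\|y(t)\|_\kappa\le
\exp\big(\alpha(\mu\kappa^2-1+H)t-\alpha\kappa\Phi(t)\big)\|y(0)\|_\kappa .
\end{equation}
For $k=\kappa+i\xi$ with $\kappa>0$, let
$\hat y(t,k)=\int_\R e^{-kx}y(t,x)\,dx$. This function is holomorphic in
$k$, and by the Cauchy--Schwarz inequality
\begin{equation}\label{CS}
|\hat y(t,k)|\le C\big(\|y(t)\|_{\kappa'}+\|y(t)\|_{\kappa''}\big),
\end{equation}
locally uniformly for $\kappa'<\kappa<\kappa''$.

Write \eqref{lin} as
\[
y_t=a(y_{xx}-y)-\alpha\delta(y_x-y)+f,\qquad
f=-\alpha\delta(1+\tah x)y .
\]
With $\Theta(t,k)=a(k^2-1)t-\alpha(k-1)\Phi(t)$, we obtain
\begin{equation}\label{duh}
e^{-\Theta(t,k)}\hat y(t,k)=\hat y(0,k)
+\int_0^te^{-\Theta(s,k)}\hat f(s,k)\,ds .
\end{equation}
A direct computation gives $\re\Theta(t,k)=p(k)t-o_\kappa(t)$, where
$o_\kappa(t)=\alpha(\kappa-1)(\Phi(t)-ct)$ is $o(t)$ and does not depend
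on $\xi$, and
\begin{equation}\label{p}
p(k)=\lambda(c)+\alpha\mu\Big(\kappa-\frac c{2\mu}\Big)^2
-\alpha\Big(\xi-\frac\kappa\alpha\Big)^2 .
\end{equation}
Denote by $N(k)$ the limit of \eqref{duh} as $t\to\infty$, when it exists.

\emph{Step 1: choice of the perturbation.}
Fix $\varphi\in C_c^\infty$, supported in the prescribed interval, with
$\int\varphi=1$. Let $k_0=\kappa_0(1+i/\alpha)$ with $\kappa_0$ large, and
take $r_*=e^{k_0x}\varphi$. Then $e^{-k_0x}y(0)=k_0\varphi+\ell\varphi$.
So, as $\kappa_0\to\infty$,
\[
\hat y(0,k_0)=k_0+O(1),\qquad \|y(0)\|_{\kappa_0-1}=O(\kappa_0).
\]
Since $(1+\tah x)e^{-x}=1/\ch x$, we have
$|\hat f(t,k_0)|\le\sqrt2\,\alpha H\|y(t)\|_{\kappa_0-1}$. Also
$\re\Theta(t,k_0)=\alpha(\mu\kappa_0^2-1)t-\alpha(\kappa_0-1)\Phi(t)$. By
\eqref{apriori},
\[
\int_0^\infty|e^{-\Theta(s,k_0)}\hat f(s,k_0)|\,ds
\le\frac{\sqrt2\,H\,\|y(0)\|_{\kappa_0-1}}{\mu(2\kappa_0-1)-H}=O(1).
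\]
We fix $\kappa_0$ so large that $N(k_0)$ exists and is not zero.

\emph{Step 2: analytic continuation.}
Let $\gamma(\kappa)=\limsup_{t\to\infty}t^{-1}\ln\|y(t)\|_\kappa$. Suppose
that \eqref{goal} fails, and choose $\omega$ with
$\gamma(0)<\omega<\lambda(c)$. Set
\[
\kappa_*=\sup\{\kappa\ge0:\gamma\le\omega\text{ on }[0,\kappa]\}.
\]
H\"older's inequality
$\|y\|_\kappa\le\|y\|_0^{1-\kappa}\|y\|_1^\kappa$, for $0\le\kappa\le1$,
and \eqref{apriori} show that $\kappa_*>0$. By \eqref{CS},
\begin{equation}\label{zero}
N(k)=0\qquad\text{if }0<\kappa<\kappa_*\text{ and }p(k)>\omega .
\end{equation}
Since $p(k_0)\ge\lambda(c)>\omega$ and $N(k_0)\ne0$, the number $\kappa_*$
is finite.

We have $1+\tah x\le2e^{\vartheta x}$ on $\R$ for every
$\vartheta\in[0,2]$. Hence
\begin{equation}\label{f}
\limsup_{t\to\infty}t^{-1}\ln\|f(t)\|_\kappa\le\omega\qquad
(0<\kappa<\kappa_*+1).
\end{equation}
By \eqref{CS} applied to $f$, the integral in \eqref{duh} converges as
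$t\to\infty$, locally uniformly on
\[
\Omega=\{k:0<\kappa<\kappa_*+1,\ p(k)>\omega\}.
\]
So $N$ is holomorphic on $\Omega$. Because $\omega<\lambda(c)$, formula
\eqref{p} shows that, for each $\kappa\in(0,\kappa_*+1)$, the vertical
section of $\Omega$ is a nonempty interval centered at
$\xi=\kappa/\alpha$. Thus $\Omega$ is connected, and \eqref{zero} implies
that $N=0$ on $\Omega$.

Fix $\kappa\in(0,\kappa_*+1)$ and $\omega'>\omega$. When $p(k)<\omega'$,
we estimate $\hat y$ by \eqref{duh}. When $p(k)\ge\omega'$, we use instead
$N(k)=0$, that is,
\[
\hat y(t,k)=-\int_t^\infty e^{\Theta(t,k)-\Theta(s,k)}\hat f(s,k)\,ds .
\]
In both cases,
\[
|\hat y(t,k)|\le e^{\omega't-o_\kappa(t)}\Big(|\hat y(0,k)|
+\int_0^\infty e^{-\omega's+o_\kappa(s)}|\hat f(s,k)|\,ds\Big).
\]
Take $L^2$ norms in $\xi$. Plancherel's theorem, Minkowski's inequality
and \eqref{f} give $\gamma(\kappa)\le\omega'$. As $\omega'>\omega$ is
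arbitrary, $\gamma\le\omega$ on $[0,\kappa_*+1)$. This contradicts the
definition of $\kappa_*$, and proves \eqref{goal}. \qed

\end{document}
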